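# ITERATIVELY WORKING STRATEGIES WITH GROWING NUMBERS OF HYPOTHESES AND EXAMPLES

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider inductive inference of recursive functions by strategies which see, at step $k$, only their last $m(k)$ hypotheses and the last $n(k)$ examples. Here $m$ and $n$ are recursive and nondecreasing, and grow by at most one per step. Miyahara proved that, for constants $m$ and $n$, one hypothesis is as good as $m$. We extend this to all $m$ and $n$ when the examples come in natural order, and determine every inclusion between the resulting types, with or without anomalies. For arbitrary order and constant $n$, Miyahara's equality holds exactly when $m$ is bounded. Moreover, the types obtained by varying $m$ are then ordered as the recursive sets modulo finite sets. A different exact classification holds for total strategies which see one example and are allowed no anomalies.

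## 1. Introduction

In identification in the limit [1, 5], a strategy reads the graph of a recursive function and produces a sequence of programs, which must converge to a program for that function. The iteratively working strategies of Wiehagen [12] and of Jantke and Beick [6] retain nothing but their last program. Miyahara [9] let them use the last $m$ hypotheses and the last $n$ examples. His main theorem says that the constant $m$ may be replaced by $1$, in natural as well as in arbitrary order of the examples. The proof needs a uniform bound on $m$ and, as he remarks, does not apply to $n$.

Related questions have since been studied for languages. On texts, where data may be repeated, access to a fixed number of recent data adds no power [11]. Storing a fixed number of *chosen* data gives a strict hierarchy [8]. A counter of steps strengthens iterative learners [3]. Kötzing [7] compared six types of counters and showed that, among them, only unboundedness and strict monotonicity matter.

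In this paper $m$ and $n$ are recursive functions of the step number which grow by $0$ or $1$ at each step. We prove the following results.

- In natural order, one hypothesis is as good as all earlier hypotheses together (Section 3).
- If every example is eventually forgotten, then one more example at infinitely many steps increases the power. This holds even if the strategy with more examples must work in every order, while its rival has natural order, all its hypotheses and finitely many anomalies. All inclusions between the types for natural order follow (Section 4).
- In arbitrary order, with the same constant $n$ on both sides, $m'$ is at least as powerful as $m$ iff $m'$ increases at almost every step at which $m$ increases. Thus the uniform bound in Miyahara's theorem is necessary (Section 5).
- For total strategies in arbitrary order, with $n=1$ and no anomalies, the same criterion holds up to a constant delay (Section 6).

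The last two results amount to exact comparisons of individual recursive counters, whereas [7] compares types of counters. Miyahara also wrote a later note [10], which we have not been able to consult. We therefore claim no novelty for the mere strictness of the hierarchy for constant $n$.

## 2. Preliminaries

Let $N=\{0,1,\dots\}$, let $\mathcal R$ be the set of recursive functions, and let $(\varphi_i)$ be an acceptable numbering of the partial recursive functions. Finite objects are coded by numbers, tuples by $\langle\cdots\rangle$. For a sequence $y$ we put $y[i,k]=\langle y_i,\dots,y_k\rangle$.

We write $\varphi_p=^a f$ if the two functions differ at no more than $a$ arguments, or at finitely many if $a=*$. By convention $a<*$ for $a\in N$. The relations $A\subseteq^*B$ and $n\le^*n'$ mean inclusion and pointwise inequality with finitely many exceptions. We put $A+d=\{t+d\mid t\in A\}$.

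A *presentation* of $f$ is a sequence $(x_k,f(x_k))_{k\in N}$, where $X=(x_k)$ is a permutation of $N$. The order is *natural* if $x_k=k$. A *segment* is a finite sequence of examples with distinct arguments.

DEFINITION 2.1. A set $U\subseteq\mathcal R$ belongs to $EX^a$ iff there is a partial recursive $S$ such that, for every $f\in U$, the values $S(f[0,k])$ are all defined and converge to some $p$ with $\varphi_p=^af$.

THEOREM 2.1. (See Case and Smith [4].)

(1) *For $b\in N$, $\{f\in\mathcal R\mid\varphi_{f(0)}=^{b+1}f\}\notin EX^b$.*

(2) *$\mathcal R\notin EX^*$.*

We use the recursion theorem in the following form: for every partial recursive $\psi$ there are infinitely many $e$ with $\varphi_e=\psi(e,\cdot)$.

Fix an injective recursive function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(i,z)}=\varphi_i$, whose range is recursive and omits $0$. A strategy which outputs $\mathrm{pad}(i,z)$ is said to *propose* $i$ and to keep the *record* $z$. It can read both at the next step. Its hypotheses converge iff its proposals and records converge. This is the coding device of [9], credited there to Jantke.

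## 3. Strategies with Growing Memory

DEFINITION 3.1. A *span* is a recursive function $n$ with $n(0)=1$ and $n(k+1)-n(k)\in\{0,1\}$ for all $k$. For spans $m,n$ put
$$\ell_n(k)=k+1-n(k),\qquad J(n)=\{k\mid n(k+1)>n(k)\},\qquad J(m,n)=J(m)\cup J(n).$$
The span $n$ is *forgetful* if the nondecreasing function $\ell_n$ is unbounded.

A span is forgetful iff $J(n)$ is not cofinite. Every recursive set is $J(n)$ for exactly one span. A positive integer $n$ stands for the span $\min(n,k+1)$, and $\omega$ denotes the span $k+1$.

DEFINITION 3.2. Let $m,n$ be spans and $a\in N\cup\{*\}$. The *run* of a partial recursive strategy $S$ on the presentation of $f$ in order $X$ is given by $h_0=0$ and
$$h_{k+1}=S\bigl(h[\ell_m(k),k],\;X[\ell_n(k),k],\;(f\circ X)[\ell_n(k),k]\bigr).$$
This computation is *step* $k$, and the examples supplied to it form its *window*. A set $U\subseteq\mathcal R$ belongs to $ITE^{arb,a}_{m,n}$ iff there is an $S$ whose run on every presentation of every $f\in U$ is defined and converges to some $p$ with $\varphi_p=^af$. The type $ITE^a_{m,n}$ is defined in the same way for natural order only. We omit $a$ when it is $0$.

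For constant $m,n$ and $a=0$ these are the types of [9]. Clearly $ITE^{arb,a}_{m,n}\subseteq ITE^a_{m,n}\subseteq EX^a$.

THEOREM 3.1. *Let $m,n,m',n'$ be spans, let $d\in N$, and suppose that $n(k)+d\le n'(k+d)$ for almost all $k$.*

(1) *$ITE^a_{m,n}\subseteq ITE^a_{m',n'}$.*

(2) *If $J(m,n)+d\subseteq^*J(m',n')$, then $ITE^{arb,a}_{m,n}\subseteq ITE^{arb,a}_{m',n'}$.*

*The simulating strategy uses only the last entry and the length of its list of hypotheses. It can be chosen total if the given strategy is total.*

PROOF. Let $S$ be the given strategy. Choose $K$ so that the assumptions have no exceptions $k\ge K$, and so that $[K,\infty)\subseteq J(m)$ if $m$ is not forgetful. The new strategy $T$ records its first $K+d$ examples. It then computes the hypotheses $h_0,\dots,h_K$ of $S$ and discards these examples from its record. For $k\ge K$, it simulates step $k$ of $S$ at its own step $k+d$, and proposes $h_{k+1}$.

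First $T$ finds $m(k)$ and $n(k)$. In natural order it reads $k+d$ from the present example. In case (2) the lengths of its inputs give $(m'+n')(k+d)$, and it searches for the least $k'\ge K$ with
$$(m'+n')(k'+d)=(m'+n')(k+d).$$
The interval $[k'+d,k+d)$ misses $J(m',n')$, so $[k',k)$ misses $J(m,n)$. Hence $m(k)=m(k')$ and $n(k)=n(k')$. If $m$ is not forgetful, then even $k=k'$. Since $\ell_{n'}(k+d)\le\ell_n(k)$, $T$ can now extract the window of $S$ from its own.

It remains to supply the hypotheses of $S$. If $m$ is not forgetful, $T$ knows $k$. It then suffices to record the pairs $(j,h_j)$ with $j=0$ or $h_j\ne h_{j-1}$.

If $m$ is forgetful, $T$ records the list $(h_{\ell_m(k)},\dots,h_{k+1})$ with its initial block of equal entries shortened to one entry. At the next step it recovers the required list by repeating the first entry sufficiently often and taking the last $m(k+1)$ entries.

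In both cases the record converges whenever $(h_k)$ does. This proves (1) and (2). Finally, a nondecreasing recursive function has recursive range, so $T$ can test beforehand whether $k'$ exists. If $T$ outputs $0$ on malformed inputs, it is total whenever $S$ is. $\square$

In particular, $ITE^a_{m,n}=ITE^a_{1,n}$ for all spans. For constant spans the sets $J(m,n)$ are finite, so both parts of Miyahara's Theorem 3.1 follow. Taking $m'=m$, $n'=n$ and $d=0$, we see that every strategy may be put in the *normal form*
$$h_{k+1}=T(h_k,\ m(k),\ \text{window at step }k).$$
Thus old hypotheses can help only through their number, which acts as a clock.

THEOREM 3.2. *If $n$ is not forgetful, then $ITE^{arb,a}_{m,n}=ITE^a_{m,n}=EX^a$.*

PROOF. Record the first $\max_k\ell_n(k)$ examples. The record and the window together contain all examples received. Propose the output of an $EX^a$-strategy on the longest initial part of $f$ among them, or $0$ if there is none. $\square$

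## 4. The Number of Examples

The lower bounds of this section use stabilizing segments, an idea due to Blum and Blum [1], and self-describing functions as in [4].

THEOREM 4.1. *Let $n'$ be forgetful and let $n(k)>n'(k)$ for infinitely many $k$. Then $ITE^{arb}_{1,n}\not\subseteq ITE^*_{m',n'}$ for every span $m'$.*

PROOF. We may assume that $n$ is forgetful, since otherwise Theorem 3.2 allows us to replace it by $\min(n,n'+1)$.

Call a finite set *narrow* if it is contained in $[\ell_{n'}(j),j]$ for some $j$. For a nonempty set $A$ this means $\min A\ge\ell_{n'}(\max A)$, so narrowness is decidable.

We claim that, for every permutation $X$, infinitely many of the sets $A_k=\{x_j\mid\ell_n(k)\le j\le k\}$ are not narrow. Otherwise choose $K$ with $n(K)>n'(K)$ such that $A_k$ is narrow for all $k\ge K$. Each such $A_k$ has more than $n'(K)$ elements, so it lies in some $[\ell_{n'}(j),j]$ with $j>K$. Hence no number below $\ell_{n'}(K)$ occurs in $X$ at a step $\ge\ell_n(K)$. This is impossible, because $\ell_n(K)<\ell_{n'}(K)$.

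Call a finite sequence of values *tame* if, for each value, the set of its positions is narrow. A function is tame if all its initial parts are. Let $U$ consist of

- the tame recursive functions $f$ with $\varphi_{f(0)}=f$;
- the functions $f$ which are almost everywhere equal to a number $c$ with $\varphi_c=f$.

Define $S$ as follows. If all values in the window are equal and its arguments form a set which is not narrow, output the common value. Otherwise output $f(0)$ if the present argument is $0$, and repeat the last hypothesis if it is not.

On a function of the first kind, the first rule never applies. On a function of the second kind, almost all windows contain only the value $c$, and by the claim the first rule applies infinitely often. Hence $U\in ITE^{arb}_{1,n}$.

Suppose that $T$ witnesses $U\in ITE^*_{m',n'}$. For every finite sequence $\sigma$, the recursion theorem gives infinitely many $c$ with $\varphi_c=\sigma ccc\cdots$. These functions belong to $U$, so the run of $T$ is defined on every finite sequence.

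By the recursion theorem, take $e$ with $\varphi_e=\bigcup_s\sigma_s$, where $\sigma_0=(e)$ and $\sigma_{s+1}$ is the first tame extension of $\sigma_s$ on which $T$ changes its hypothesis after $\sigma_s$. If all $\sigma_s$ exist, then $\varphi_e\in U$ and $T$ does not converge on it. So there is a tame $\sigma$ after which $T$ keeps its hypothesis $h$ on all tame extensions.

Let $c$ not occur in $\sigma$. For $k\ge|\sigma|$, extend $\sigma$ to length $k+1$ by putting $c$ at the new positions in $[\ell_{n'}(k),k]$, and pairwise distinct fresh values at the other new positions. This extension is tame, and its window at step $k$ is that of $\sigma ccc\cdots$. Induction on $k$ shows that $T$ keeps $h$ on $\sigma ccc\cdots$.

Choose two such numbers $c$ with $\sigma ccc\cdots\in U$. The two functions differ almost everywhere, so $\varphi_h$ cannot be a finite variant of both. $\square$

We next show that no forgetful span makes up for the loss of natural order.

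THEOREM 4.2. *If $n$ is forgetful, then $ITE_{1,1}\not\subseteq ITE^{arb,*}_{m,n}$ for every span $m$.*

PROOF. Let $V$ consist of the recursive $f$ such that either all values are even and $f(0)/2$ is a program for $f$, or the first odd value occurs at $p$ and $\lfloor f(p+1)/2\rfloor$ is a program for $f$. Clearly $V\in ITE_{1,1}$.

Suppose that $T$ witnesses $V\in ITE^{arb,*}_{m,n}$. By the recursion theorem, every segment with even values extends to a presentation of a member of $V$. So the run of $T$ is defined on it.

Start with the segment $((0,2e))$. Repeatedly search for an extension with even values on which $T$ changes its hypothesis, and then fill the gaps among its arguments with the value $0$. By the recursion theorem we may let $\varphi_e$ be the union of these segments. The process cannot succeed forever, for then $T$ would fail on $\varphi_e\in V$. We obtain a segment $\rho$ with even values and arguments $0,\dots,p-1$, after which $T$ never changes its hypothesis on even values.

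Choose $K$ with $\ell_n(K)>p$. Continue the order of $\rho$ by
$$p+1,\ \dots,\ K,\ p,\ K+1,\ K+2,\ \dots.$$
For $g\in\mathcal R$ and $c\in N$, let $f_{c,g}$ extend $\rho$, take the value $1$ at $p$, the value $2c$ at $p+1$ and the value $0$ on $[p+2,K]$, and agree with $g$ above $K$.

The run of $T$ on $f_{c,g}$ in this order does not depend on $c$. Indeed, no change occurs at steps $p,\dots,K-1$, and later windows omit the example of step $p$. For each $g$ the recursion theorem gives a $c$ with $f_{c,g}\in V$. Hence the run on $f_{0,g}$ converges to a program for a finite variant of $g$. This gives $\mathcal R\in EX^*$, contrary to Theorem 2.1. $\square$

COROLLARY 4.3. *Let $m,n,m',n'$ be spans, with $n'$ forgetful, and let $a,b\in N\cup\{*\}$. The following are equivalent:*

(1) *$a\le b$ and $n\le^*n'$;*

(2) *$ITE^a_{m,n}\subseteq ITE^b_{m',n'}$;*

(3) *$ITE^{arb,a}_{m,n}\subseteq ITE^{arb,b}_{\omega,n'}$;*

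(4) *$ITE^{arb,a}_{m,n}\subseteq ITE^b_{m',n'}$.*

*If $n'$ is not forgetful, each of (2)–(4) is equivalent to $a\le b$.*

PROOF. By Theorem 3.1, (1) implies (2) and (3), and each of these implies (4). The set in Theorem 2.1 (1) is identified with $b+1$ anomalies, in every order, by waiting for $f(0)$, as in [9]. So (4) implies $a\le b$. It implies $n\le^*n'$ by Theorem 4.1. The last assertion follows in the same way from Theorem 3.2. $\square$

## 5. The Number of Hypotheses in Arbitrary Order

The separating sets of this section and the next consist of all functions identified by a fixed strategy which reads the examples as instructions. This follows the method of self-learning classes of Case and Kötzing [2].

THEOREM 5.1. *Let $m,m'$ be spans and $n,n'$ forgetful spans. Put*
$$p(t)=\ell_n(t+1),\qquad u(t)=\max\{k\mid\ell_{n'}(k)\le p(t)\}.$$
*If the set $Q=\{t\in J(m,n)\mid J(m',n')\cap[t,u(t))=\emptyset\}$ is infinite, then*
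$$ITE^{arb}_{m,n}\not\subseteq ITE^{arb,*}_{m',n'}.$$

PROOF. The set $Q$ is recursive. We use *plain* values $\langle0,e\rangle$, *final* values $\langle1,c\rangle$, and *tests* $\langle2,e,s,t,\beta\rangle$ with $t\in Q$ and $\beta\in\{0,1\}$. Such a test has the *deadline* $t$ and the *verdict* $\varphi_e(\langle1,s,t,\beta\rangle)$, which may be undefined. Let $q(e)$ be a program for $x\mapsto\varphi_e(\langle0,x\rangle)$, with $q$ recursive.

*The strategy $S$.* To *close with $c$* means to propose $c$ and to repeat this hypothesis forever, without further computation. Until it closes, $S$ acts at step $k$ as follows.

1. If the present value is $\langle1,c\rangle$, close with $c$.
2. Otherwise compute the verdicts of all tests in the window with deadline $t<k$. If some verdict is nonzero, and the first such is $c+1$, close with $c$.
3. If it has not closed, propose $q(e)$ if the present value is $\langle0,e\rangle$, and otherwise repeat the last hypothesis.

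For $t\in Q$, the condition $t<k$ is equivalent to $(m+n)(t)<(m+n)(k)$, so $S$ can decide it. Let $U$ be the set of recursive functions which $S$ identifies without anomalies in every order. Suppose that $T$, in normal form, witnesses $U\in ITE^{arb,*}_{m',n'}$.

Call a segment $\rho$ *safe* if it contains only plain values and tests, and every test in it with deadline less than $|\rho|-1$ has verdict $0$. Extend a safe $\rho$ by the value $\langle1,c\rangle$ at all other arguments. By the recursion theorem we may take $c$ to be a program for the extension. In every order the first final value arrives by step $|\rho|$, and all verdicts computed before it are $0$. So the extension belongs to $U$. Hence the run of $T$ is defined on every safe segment.

*The construction.* By the recursion theorem we define $\varphi_e$ in stages, using $e$. Stage $s$ starts with a segment $\rho_s$ whose arguments are $0,\dots,L-1$ in some order and whose tests all have verdict $0$. Initially $\rho_0=((0,\langle0,e\rangle))$.

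At stage $s$, define $\varphi_e(\langle0,x\rangle)$ according to $\rho_s$ for $x<L$. Let $t_0<t_1<\cdots$ be the elements $t\in Q$ with $p(t)\ge L$ and $\ell_{n'}(t)\ge L$. Put $p_i=p(t_i)$, $u_i=u(t_i)$ and $p_{-1}=L-1$. The sequences $(p_i)$ and $(u_i)$ are nondecreasing and unbounded.

For $\beta\in\{0,1\}$ let $f_\beta$ extend $\rho_s$ by
$$f_\beta(x)=\langle2,e,s,t_i,\beta\rangle\qquad(p_{i-1}<x\le p_i).$$
Compute a program $c_\beta$ for $f_\beta$. Let $f_{\beta,i}$ result from $f_\beta$ by putting $\langle0,e\rangle$ on $[L,p_{i-1}]$. For $0\le j\le\max(0,u_i-t_i)$, let $\tau(i,\beta,j)$ be $\rho_s$ followed by the examples of $f_{\beta,i}$ at $L+j,\dots,t_i+j$. This segment has length $t_i+1$, and its new tests have deadlines at least $t_i$. So it is safe.

The stage proceeds in rounds $i=0,1,\dots$. In round $i$, run $T$ on the finitely many segments $\tau(i,\beta,j)$.

- Suppose that $T$ changes its hypothesis after $\rho_s$ on one of them. Give verdict $0$ to all tests $\langle2,e,s,t,\gamma\rangle$ with $t\ge t_i$. Let $\rho_{s+1}$ be that segment followed by the value $\langle0,e\rangle$ at the omitted arguments $L,\dots,L+j-1$. Go to stage $s+1$.
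- Otherwise give $\langle2,e,s,t_i,\beta\rangle$ the verdict $c_\beta+1$, for both $\beta$. Go to round $i+1$.

Every round terminates, and no verdict is defined twice.

*Case 1: every stage ends.* The segments $\rho_s$ form a presentation of $\varphi_{q(e)}$, all of whose tests have verdict $0$. So $\varphi_{q(e)}\in U$. But $T$ changes its hypothesis infinitely often on this presentation.

*Case 2: stage $s$ never ends.* We first show that $f_\beta\in U$. The tests of $f_\beta$ have verdict $0$ below $L$ and verdict $c_\beta+1$ from $L$ on. Thus the run of $S$ is defined, and $S$ can close only with $c_\beta$.

Given a presentation, choose $i$ so that all arguments below $L$ occur before step $p_i$. One of the $p_i+1$ arguments $0,\dots,p_i$ occurs at a step $v\ge p_i$. It carries a test with deadline at most $t_i$ and verdict $c_\beta+1$. Since $p_i=\ell_n(t_i+1)$, this test is in the window at step $\max(v,t_i+1)$. So $S$ closes, and $f_\beta\in U$.

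Now present $f_\beta$ to $T$ as $\rho_s$ followed by the arguments $L,L+1,\dots$. We show by induction on $k\ge L$ that $T$ keeps, at step $k$, the hypothesis $h$ reached on $\rho_s$.

Let $i$ be least with $k\le u_i$. If $i>0$, then $\ell_{n'}(k)>p_{i-1}$. So in all cases the window at step $k$ is the same for $f_\beta$ and $f_{\beta,i}$. If $k\le t_i$, the input of $T$ is therefore its input at step $k$ of $\tau(i,\beta,0)$. If $k=t_i+j>t_i$, then $t_i\in Q$ gives $m'(k)=m'(t_i)$ and $n'(k)=n'(t_i)$. Since $\ell_{n'}(t_i)\ge L$, the input of $T$ is then its input at the last step of $\tau(i,\beta,j)$. In both cases round $i$ found the output to be $h$.

Thus $T$ converges to $h$ on both $f_0$ and $f_1$. These functions differ at every $x\ge L$, a contradiction. $\square$

The point of the construction is that $S$ evaluates a test only when its clock shows that the deadline has passed. By the time the clock of $T$ shows this, the test has left its window.

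COROLLARY 5.2. *Let $n$ be a positive integer, let $m,m'$ be spans, and let $a,b\in N\cup\{*\}$. Then*
$$ITE^{arb,a}_{m,n}\subseteq ITE^{arb,b}_{m',n}\iff a\le b\ \text{ and }\ J(m)\subseteq^*J(m').$$
*In particular, $ITE^{arb,a}_{m,n}=ITE^{arb,a}_{1,n}$ iff $m$ is bounded. For fixed $n$ and $a$, these types are order-isomorphic to the Boolean algebra of recursive sets modulo finite sets.*

PROOF. Since $J(n)$ is finite, sufficiency follows from Theorem 3.1. The condition $a\le b$ is necessary by Corollary 4.3. For $n'=n$ we have $u(t)=t+1$ for almost all $t$. So $Q$ is a finite variant of $J(m)\setminus J(m')$, and Theorem 5.1 applies whenever this set is infinite. $\square$

For example, the spans $1+\lfloor\log_2(k+1)\rfloor$ and $1+\lfloor\log_3(k+1)\rfloor$ give incomparable types, although the first always supplies at least as many hypotheses as the second.

Additional examples can compensate for a late clock. For the following spans the price is exactly one example per step of delay.

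COROLLARY 5.3. *Let $J(m)$ be infinite with gaps tending to infinity, and let $J(m')=J(m)+d$. For positive integers $n,n'$,*
$$ITE^{arb,a}_{m,n}\subseteq ITE^{arb,a}_{m',n'}\iff n'\ge n+d.$$

PROOF. Sufficiency follows from Theorem 3.1. If $n'<n+d$, then $u(t)=t+1+n'-n\le t+d$ for large $t$. For large $t\in J(m)$ the interval $[t,t+d)$ misses $J(m',n')$. So Theorem 5.1 applies. $\square$

## 6. Total Strategies

The strategy $S$ of Theorem 5.1 is partial, as the definitions of [9] permit. Let $TOT_m$ denote the restriction of $ITE^{arb}_{m,1}$ to total strategies. These types also depend on $m$, but by a different law.

THEOREM 6.1. *For spans $m,m'$ the following are equivalent:*

(1) *$J(m)+d\subseteq^*J(m')$ for some $d\in N$;*

(2) *$TOT_m\subseteq TOT_{m'}$;*

(3) *$TOT_m\subseteq ITE^{arb}_{m',1}$.*

PROOF. *(1) implies (2).* If $J(m)$ is finite, apply Theorem 3.1. Otherwise $m$ takes every positive value and $J(m')$ is infinite. Let $S$ be a total strategy in normal form. As in Theorem 3.1, there is a $K$ such that $m(k-d)$ can be computed from $m'(k)$ for $k\ge K+d$.

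The strategy $T$ feeds its examples to a copy of $S$ in an order of its own, and proposes the current hypothesis $h$ of that copy. It records the list $B$ of examples received but not yet fed. It feeds the first $K$ examples, withholds the next $d$, and *falls asleep*.

When $T$ is asleep at the start of step $k$, it has fed $k-d$ examples. It computes $i=m(k-d)$ and checks whether $S(h,j,z)=h$ for all $j\in[i,i+d]$ and for every $z$ which is in $B$ or is the present example. If so, it feeds the present example and leaves its record unchanged. Otherwise it *wakes* with a failing pair $(j,z)$ and does the following over finitely many steps.

1. It withholds all examples until $m'$ increases. This reveals the step number, and hence the number of examples fed.
2. It feeds examples other than $z$, waiting for new ones if necessary, until the next step $v$ of $S$ satisfies $m(v)=j$. Then it feeds $z$.
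3. It feeds all withheld examples, withholds the next $d$, and falls asleep.

Each step is a finite computation, so $T$ can be made total. In part 2 the copy of $S$ changes its hypothesis, at $z$ if not before.

Let $S$ identify $f$ in every order. If $T$ woke infinitely often on a presentation of $f$, it would feed $S$ a presentation of $f$ on which $S$ does not converge. So $T$ sleeps from some step $k_0$ on, with fixed $h$ and $B$.

Consider the presentation consisting of the $k_0-d$ examples fed before step $k_0$, then $B$, and then the examples received from step $k_0$ on. We have $m(k)\in[m(k-d),m(k-d)+d]$ for $k\ge k_0$, and $B$ occupies the steps $k_0-d,\dots,k_0-1$. Hence the checks made by $T$ show that $S$ keeps $h$ on this presentation. So $\varphi_h=f$.

Clearly (2) implies (3).

*(3) implies (1).* Suppose that (1) fails. We use *ordinary* examples $z(x,r,\beta)=(x,\langle0,e,r,\beta\rangle)$, with *rank* $r\ge1$ and $\beta\in\{0,1\}$. We also use *final* values $v=\langle1,\sigma_0,\sigma_1\rangle$, where $\sigma_0,\sigma_1$ are finite functions with the same domain, consisting of ordinary examples. Let $f_{v,\beta}$ extend $\sigma_\beta$ by the value $v$ elsewhere. An ordinary example shown at step $k$ is *early* if its rank exceeds $m(k)$.

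Let $S$ be a total strategy which records

- the first final value $v$, and all ordinary examples after it;
- the first early example, and all later ordinary examples with smaller arguments.

Until a final value appears, $S$ proposes the component $e$ of the present example. Afterwards it proposes a program for $f_{v,\beta}$, where $\beta$ is least such that $\sigma_\beta$ contains all recorded ordinary examples ($\beta=0$ if there is none). Values of other forms are ignored.

Let $U\in TOT_m$ be the set of recursive functions which $S$ identifies in every order. Suppose that $T$, in normal form, witnesses $U\in ITE^{arb}_{m',1}$. If $\sigma_0=\sigma_1$, then $f_{v,0}\in U$. So the run of $T$ is defined on all segments of ordinary examples.

Using the recursion theorem for $e$, we build two segments $\rho^0,\rho^1$, initially empty. They will have the same arguments and ranks, and $T$ will have the same run on both. At the start of a stage, set $D$ equal to their length.

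The stage repeats the following pass. Let $k$ be the current length, $h$ the current hypothesis of $T$, and $x$ the least number above all arguments used. Put $r=m(k-D)$, and apply the first possible rule.

- **(A)** If $T(h,m'(k),z(x,r,\beta))\ne h$ for some $\beta$, append this one example to both segments. Then append $z(y,1,0)$ to both for each unused $y<x$. Define $\varphi_e$ according to $\rho^0$ and end the stage.
- **(B)** If $k-D\in J(m)$, $k\notin J(m')$, and $T(h,m'(k),z(x+1,r+1,\beta))=h$ for both $\beta$, append $z(x+1,r+1,\beta)$ to $\rho^\beta$ for each $\beta$. Decrease $D$ by one. If now $D=-1$, stop the construction.
- **(C)** Append $z(x,r,\beta)$ to $\rho^\beta$ for each $\beta$.

No stage runs forever. Otherwise $D$ would become constant and only (C) would be used from then on. Since (1) fails, some later pass would have $k-D\in J(m)$ and $k\notin J(m')$. The failure of (B) in this pass makes (A) apply in the next one.

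If there are infinitely many stages, then $\varphi_e$ is total and has only ordinary examples, all with the same $e$. The record of $S$ stays finite in every order, so $\varphi_e\in U$. But $T$ does not converge on the presentation built in $\rho^0$.

Hence the construction stops, in a pass with some value $k$. Let $\sigma_\beta$ be the content of $\rho^\beta$, and put $v=\langle1,\sigma_0,\sigma_1\rangle$. Then $T$ has the same run on presentations of the distinct functions $f_{v,0}$ and $f_{v,1}$. We obtain a contradiction by showing that both belong to $U$.

Call the examples appended by (B) or (C) *marked*. The functions $\sigma_0$ and $\sigma_1$ differ at their arguments. So it suffices to show that $S$ records a marked example on every presentation of $f_{v,\beta}$.

There are $k+1$ ordinary examples. The last one constructed is marked and has rank $m(k)+1$. If it comes after a final value, it is recorded. Otherwise it comes by step $k$ and is early. In that case let $w$ be the first early example, shown at step $k'$. We are done if $w$ is marked. If not, then $w$ has rank $r\ge2$, so it is the first example appended by an application of (A).

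Consider the stage which produced $w$. Give the first example appended in each pass the *index* $k-D$, using that pass's $k$ and the value of $D$ after the pass. An example of index $i$ has rank $m(i)$. The indices run through $0,1,2,\dots$, except that (B) omits an index in $J(m)$ and gives the next one to a marked example. Let $i$ be the index of $w$. Then $i\ge1$, and $i-1$ is not omitted. All examples of this stage with smaller indices are marked and have smaller arguments than $w$.

If $m(i-1)=r$, the example of index $i-1$ cannot precede $w$, since it would be early. If $m(i-1)=r-1$, put $I=m^{-1}(r-1)$. No index in $I$ is omitted, because $I\cap J(m)=\{i-1\}$. This gives $|I|$ marked examples of rank $r-1$. Those which precede $w$ are not early, and $k'\le\max I$. So they occupy steps in $I\setminus\{\max I\}$, and at least one of the $|I|$ examples follows $w$.

In both cases a marked example with a smaller argument follows $w$, and $S$ records it. $\square$

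For instance, let $J(m)=\{2^i\mid i\in N\}$ and $J(m')=J(m)+1$. Then $m'\le m$ everywhere, and yet $TOT_m\subsetneq TOT_{m'}$. The corresponding types for partial strategies are incomparable by Corollary 5.2.

For arbitrary order with unequal or unbounded example spans, Theorem 3.1 gives a sufficient condition for inclusion, and Theorems 4.1 and 5.1 give necessary ones. We have not closed the gap between these conditions in general.
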